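# Learning Prediction Intervals from VC-Subgraph Classes: A Short Martingale Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Lam, Qian and Zhang showed that minimizing the average width of a prediction interval over a VC-subgraph class, under a tightened empirical coverage constraint, yields both valid coverage and nearly optimal width. We give a short proof of their theorem that imports only the Sauer–Shelah lemma and McDiarmid's inequality. One martingale computation controls both empirical processes in the problem, without covering numbers or nets. One pointwise inequality controls the cost of tightening the constraint. The argument recovers the full statement, including unbounded classes and the width deviation bound with no logarithmic loss, and it gives explicit constants.

## 1 Introduction

A prediction interval (PI) assigns to each feature value $x$ a range $[L(x),U(x)]$ for the outcome. A good PI contains the outcome with a prescribed probability and is narrow on average. A natural way to learn one is to minimize the sample width while requiring the sample coverage to exceed its target by a small margin.

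Chen et al. (2021) proved that this procedure achieves both goals. Their central learning result, Theorem 4.3, treats VC-subgraph classes with a sub-Gaussian envelope. It rests on a sensitivity bound (their Theorem 4.1) and a general convergence bound (their Theorem 4.2). We prove all three, under the same numbers. Their results on Lipschitz classes and on calibration are separate and are not treated here. The simplification has two parts.

**One Martingale Bound for Width and Coverage.** The main difficulty is uniform convergence at rate $\sqrt{d/n}$, with no logarithm, for an unbounded class of dimension $d$. We derive it directly from the Sauer–Shelah lemma. We ask random yes/no questions about the function that best fits a vector of random signs. The information in the answers bounds both how much we have learned about the signs and how much remains unknown about the function. Orthogonality of martingale increments then bounds the correlation between the two. The same lemma handles coverage, because the indicator of an interval is the difference of two subgraph indicators.

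**A Pointwise Sensitivity Argument.** We widen a feasible interval by an explicit amount and bound its new conditional miscoverage by an affine function of the old one. Taking one expectation gives the sensitivity bound, with a better constant.

## 2 Related Work

We begin with the existing proofs and the closest antecedents of ours.

**Proofs by Covering and Chaining.** For width, Chen et al. (2021) combine a uniform covering bound, an entropy-integral inequality and an Orlicz-norm inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.14.1 and 2.14.5). For coverage, they use a second argument, based on VC bounds for complements and intersections, Vapnik's deviation inequality and the Sauer–Shelah lemma. Of these results we keep only the last.

The shortest alternative we know uses the textbook treatment of the expected supremum (Vershynin, 2018, Chapter 8). One first converts the growth function into a packing bound, by a union bound over pairs and an implicit inequality for the packing number (Dudley, 1978; Pollard, 1984). One then builds nets at geometric scales and applies a maximal inequality at each scale (Dudley, 1967). Lemma C.1 replaces both stages. Its random threshold questions are borrowed from the classical packing argument.

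**Information Gain.** Haussler, Kearns and Schapire (1994) bounded the error of a posterior sample by the information in the next label, and bounded the total information through the VC dimension. Steps 1 and 3 of Lemma C.1 adapt their argument. Haussler (1995) also used conditional variances given random coordinates, in order to bound packing numbers. Step 2 is the level-one inequality, also called Chang's inequality (see Impagliazzo et al., 2014). All three steps are proved below. The conclusion of Lemma C.1 is classical up to its constant. To our knowledge, what is new is its derivation from these steps by pairing two martingales.

**Other Work.** Asadi et al. (2018), Liu (2025) and Zadik (2026) relate suprema of processes to information and estimation. Zou (2026) uses conditional means of the Rademacher maximizer inside a chaining argument built on covers. Our proof also telescopes, so it is a relative of chaining, but it constructs no covers. Our concentration step for unbounded functions follows Kontorovich (2014).

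Widening by a constant and comparing feasible sets come from Chen et al. (2021); the comparison has an antecedent in Scott and Nowak (2006). Bai et al. (2022) and Fan et al. (2023) obtain coverage guarantees for related procedures from standard VC bounds.

## 3 PI Learning with a Coverage Margin

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$ on $\mathcal X\times\mathbb R$, and let $P_n$ be their empirical law. We write $Pf$ and $P_nf$ for expectations. Let $\mathcal H$ be a nonempty class of integrable functions on $\mathcal X$. A *pair* always means $(L,U)\in\mathcal H^2$ with $L\le U$. Consider the problems
$$
\begin{aligned}
\mathrm{opt}(t):&\quad \min_{(L,U)}\ P(U-L)&&\text{subject to }\ P(L(X)\le Y\le U(X))\ge1-\alpha+t,\\
\widehat{\mathrm{opt}}(t):&\quad \min_{(L,U)}\ P_n(U-L)&&\text{subject to }\ P_n(L(X)\le Y\le U(X))\ge1-\alpha+t,
\end{aligned}
$$
where $\alpha\in(0,1)$. Let $R_t^*$ be the infimum in $\mathrm{opt}(t)$. The learner solves $\widehat{\mathrm{opt}}(t)$ and competes with $R^*:=R_0^*$.

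The two problems are linked by the deviations
$$
D_1=\sup_{h\in\mathcal H}|(P_n-P)h|,\qquad
D_2=\sup_{(L,U)}\big|(P_n-P)(L(X)\le Y\le U(X))\big|.
$$
Their tails are denoted by $\phi_1(\epsilon)=\mathbb P(D_1>\epsilon)$ and $\phi_2(t)=\mathbb P(D_2>t)$. As in Chen et al. (2021), all suprema are taken to be measurable.

## 4 Joint Guarantees on Coverage and Width

We use two assumptions.

**Assumption 1.** $\mathcal H$ is closed under adding real constants.

**Assumption 2.** For each $x$, the law of $Y$ given $X=x$ has a density $p(\cdot|x)$.

Chen et al. also impose positivity and continuity conditions on $p$, which our proofs of the three theorems do not need.

For $\beta\in(0,1)$, call a measurable function $\Gamma(\cdot,\beta)\ge0$ an *endpoint density bound* if, for every pair feasible for $\mathrm{opt}(0)$ and every $x$,
$$
P(L(x)\le Y\le U(x)\mid X=x)\le1-\beta
\ \Longrightarrow\ 
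p(L(x)|x)+p(U(x)|x)\ge\Gamma(x,\beta).\tag{4.1}
$$
Fix any such bound and set
$$
\gamma_\beta=\sup\{z>0:P(\Gamma(X,\beta)<z)\le\beta\},
$$
with $\sup\emptyset=0$ and $1/0=\infty$.

Chen et al. take $\Gamma(x,\beta)$ to be the infimum of $p(y_1|x)+p(y_2|x)$ over all intervals $[y_1,y_2]$ of conditional probability at most $1-\beta$. This satisfies (4.1), so our statements contain theirs. Read literally, however, their infimum is zero, since an interval can lie far out in a tail. Condition (4.1) is the property their proof uses, and Appendix A shows that it allows $\gamma_\beta>0$, for example under Gaussian noise.

**Theorem 4.1 (Sensitivity).** *Under Assumptions 1–2, if $t,\beta>0$ and $t+2\beta\le\alpha$, then*
$$
R_t^*-R^*\le\frac{2t}{(\alpha-2\beta)\gamma_\beta}.
$$

For $t\in(0,\alpha)$, the choice $\beta=(\alpha-t)/3$ gives $6t/((\alpha+2t)\gamma_{(\alpha-t)/3})$. The original bound has the smaller factor $\alpha-t$ in place of $\alpha+2t$.

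**Theorem 4.2 (From deviations to guarantees).** *Under Assumptions 1–2, let $\epsilon,t,\beta>0$ with $2t+2\beta\le\alpha$. With probability at least $1-\phi_1(\epsilon)-\phi_2(t)$, every optimal solution $(\hat L,\hat U)$ of $\widehat{\mathrm{opt}}(t)$ has coverage at least $1-\alpha$ under $P$, and*
$$
P(\hat U-\hat L)\le R^*+\frac{4t}{(\alpha-2\beta)\gamma_\beta}+4\epsilon.
$$

For $t<\alpha/2$, the choice $\beta=(\alpha-2t)/3$ makes the middle term at most $12t/((\alpha-2t)\gamma_{(\alpha-2t)/3})$, which is the original bound.

To state the main theorem, let $\mathrm{vc}(\mathcal G)$ denote the VC dimension of the subgraphs $\{(x,z):z<g(x)\}$, $g\in\mathcal G$. Put
$$
\mathcal H_+=\{h+c:h\in\mathcal H,\ c\in\mathbb R\},\qquad H(x)=\sup_{h\in\mathcal H}|h(x)-Ph|,
$$
and let $\|H\|_{\psi_2}=\inf\{c>0:Pe^{H^2/c^2}\le2\}$.

**Theorem 4.3 (Joint guarantee for VC-subgraph classes).** *Suppose $d_+=\mathrm{vc}(\mathcal H_+)$ and $K=\|H\|_{\psi_2}$ are finite. Let $d=\mathrm{vc}(\mathcal H)$ and $C=4000$.*

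*(a) For all $\epsilon,t>0$,*
$$
\phi_1(\epsilon)\le2\exp\Big(-\frac{n\epsilon^2}{CK^2d_+}\Big),\qquad
\phi_2(t)\le
\begin{cases}
4^{n+1}e^{-nt^2},&2n<Cd,\\[2pt]
4\big(\frac{2en}{Cd}\big)^{Cd}e^{-nt^2},&2n\ge Cd.
\end{cases}
$$

*(b) Suppose also that Assumptions 1–2 hold, $\eta\in(0,1)$, $2n\ge Cd$, and*
$$
t:=\sqrt{\frac1n\log\frac8\eta+\frac{Cd}{n}\log\frac{2en}{Cd}}\le\frac\alpha4.
$$
*With probability at least $1-\eta$, every optimal solution $(\hat L,\hat U)$ of $\widehat{\mathrm{opt}}(t)$ has coverage at least $1-\alpha$ under $P$, and*
$$
P(\hat U-\hat L)\le R^*+\frac{6t}{\alpha\gamma_{\alpha/6}}+\sqrt{\frac{d_+}{n}\,16CK^2\log\frac4\eta}.
$$

This is the theorem of Chen et al., with an explicit $C$ and with $6$ in place of their $24$. The proof passes through two stronger estimates: for every $u\ge0$,
$$
\mathbb P\big(\sqrt n\,D_1>K(26\sqrt{d_+}+4u)\big)\le2e^{-2u^2},\tag{4.2}
$$
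$$
\mathbb P\big(\sqrt n\,D_2>26\sqrt d+u\big)\le2e^{-2u^2}.\tag{4.3}
$$

These estimates also permit a margin with no factor $\log n$. Under Assumptions 1–2 we have $d=d_+$. Take $t=\big(26\sqrt d+\sqrt{\log(4/\eta)/2}\big)/\sqrt n$ and suppose $t\le\alpha/4$. Theorem 4.2 with $\epsilon=4Kt$ and $\beta=\alpha/6$ then gives, with probability at least $1-\eta$, valid coverage and excess width at most $(6/(\alpha\gamma_{\alpha/6})+16K)\,t$.

## 5 Conclusion

The joint guarantee for VC-subgraph classes follows from a pointwise widening inequality, one martingale bound for Rademacher sums, and concentration. The VC assumption enters only through a count of the possible answers to $k$ threshold questions. That count controls both width and coverage at rate $\sqrt{d/n}$.

---

# Supplementary Materials

Appendix A discusses condition (4.1) and is not needed for the proofs. Appendix B states the two imported results, and Appendix C contains the proofs.

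## A Further Discussion of Theorem 4.1

**A positive endpoint density bound.** Suppose $H(X)<\infty$ almost surely and each $p(\cdot|x)$ is positive and continuous on $\mathbb R$. Choose $M>0$ with $P(|Y|+H(X)\ge M)<1-\alpha$.

Every feasible pair has $PU>-M$, since otherwise $Y\le U(X)$ would force $|Y|+H(X)\ge M$. Likewise $PL<M$. Hence $U\ge-M-H$ and $L\le M+H$.

Let $q_-(x)$ and $q_+(x)$ be the conditional quantiles at levels $\beta/2$ and $1-\beta/2$. If the conditional coverage at $x$ is at most $1-\beta$, then $U(x)\le q_+(x)$ or $L(x)\ge q_-(x)$. So one endpoint has absolute value at most
$$
B(x)=M+H(x)+|q_-(x)|+|q_+(x)|.
$$
Thus $\Gamma(x,\beta)=\inf_{|y|\le B(x)}p(y|x)$ satisfies (4.1). It is almost surely positive, so $\gamma_\beta>0$.

**Restricting to the support is not enough.** One cannot instead repair the original definition by restricting $y_1,y_2$ to the support of $Y$. Let $\alpha\le1/2$, let $X\sim\mathrm{Bernoulli}(\alpha)$ and $Y\sim\mathrm{Unif}[0,1]$ be independent, and take $\mathcal H=\{x\mapsto bx+c:c\in\mathbb R\}$ with $b$ large. The restricted infimum equals $2$, and $R^*\le1$. But coverage above $1-\alpha$ requires the intervals at both $x=0$ and $x=1$ to meet $[0,1]$. Hence $R_t^*\ge b-1$ for every $t>0$.

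## B Combinatorial and Probabilistic Background

**Sauer–Shelah lemma** (Sauer, 1972; Shelah, 1972). A class of sets of VC dimension at most $d$ has at most $\sum_{j\le d}\binom kj$ traces on any $k$ points. We use the consequence
$$
\sum_{j\le d}\binom kj\le\sum_{j\le d}\binom kj\binom d{d-j}=\binom{k+d}{d}=\prod_{j=1}^k\Big(1+\frac dj\Big).
$$

**McDiarmid's inequality** (McDiarmid, 1989). Let $F$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbb P(F>\mathbb EF+u)\le e^{-2u^2/(nc^2)}$ for $u\ge0$.

## C Technical Proofs

### C.1 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We may assume $\gamma_\beta>0$. Fix $0<z<\gamma_\beta$, so that $P(\Gamma(X,\beta)<z)\le\beta$. Put $\lambda=t/(\alpha-2\beta)\in(0,1]$ and $c=\lambda/z$.

Let $(L,U)$ be feasible for $\mathrm{opt}(0)$. By Assumption 1, so is $(L-u,U+u)$ for each $u\ge0$. Let $m_u(x)$ be its conditional miscoverage at $x$, which is nonincreasing in $u$. We claim that
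$$
m_c(x)\le(1-\lambda)m_0(x)+\lambda\big(\beta+\mathbf 1\{\Gamma(x,\beta)<z\}\big).\tag{C.1}
$$
If $m_c(x)\le\beta$ or $\Gamma(x,\beta)<z$, the right side is a convex combination of two upper bounds for $m_c(x)$. Otherwise (4.1) applies for every $u\in[0,c]$, and
$$
m_0(x)-m_c(x)=\int_0^c\big[p(L(x)-u|x)+p(U(x)+u|x)\big]\,du\ge cz=\lambda\ge\lambda m_0(x).
$$
This proves (C.1).

Taking expectations gives $Pm_c\le(1-\lambda)\alpha+2\lambda\beta=\alpha-t$. Hence $R_t^*\le P(U-L)+2c$. Take the infimum over $(L,U)$ and let $z\uparrow\gamma_\beta$. ∎

**Proof of Theorem 4.2.** Work on the event $\{D_1\le\epsilon,\ D_2\le t\}$. Every pair feasible for $\widehat{\mathrm{opt}}(t)$ then has true coverage at least $1-\alpha$. Every pair $(L,U)$ feasible for $\mathrm{opt}(2t)$ is feasible for $\widehat{\mathrm{opt}}(t)$, so
$$
P(\hat U-\hat L)\le P_n(\hat U-\hat L)+2\epsilon\le P_n(U-L)+2\epsilon\le P(U-L)+4\epsilon.
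$$
Thus $P(\hat U-\hat L)\le R_{2t}^*+4\epsilon$, and Theorem 4.1 finishes the proof. ∎

### C.2 Proof of Theorem 4.3

Throughout, $\sigma$ is uniform on $\{-1,1\}^n$ and $\|\cdot\|$ is the Euclidean norm.

**Lemma C.1.** *Let $V\subset\prod_{i=1}^n[-w_i,w_i]$ be nonempty. Suppose $\mathrm{vc}(V)\le d$ when vectors are viewed as functions on $\{1,\dots,n\}$. Then*
$$
\mathbb E\sup_{v\in V}\langle\sigma,v\rangle\le4\pi\sqrt d\,\|w\|.
$$

**Proof.** Discard the coordinates with $w_i=0$ and rescale so that $\|w\|=1$. It suffices to bound $\mathbb E\langle\sigma,v(\sigma)\rangle$ for an arbitrary map $v:\{-1,1\}^n\to V$.

Independently of $\sigma$, draw i.i.d. *questions* $(I_k,T_k)$, $k\ge1$. Here $I_k=i$ with probability $w_i^2$, and $T_k$ is then uniform on $[-w_i,w_i]$. The *answer* of a vector $y\in V$ is $\mathbf 1\{T_k<y_{I_k}\}$. Two fixed vectors $y,y'\in V$ answer a question differently with probability
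$$
\sum_iw_i^2\,\frac{|y_i-y_i'|}{2w_i}\ge\frac14\|y-y'\|^2,\tag{C.2}
$$
because $|y_i-y_i'|\le2w_i$.

Let $\mathcal F_k$ be generated by the first $k$ questions and the answers of $v(\sigma)$ to them. Given $\mathcal F_k$, the vector $\sigma$ is uniform on the set $A_k$ of sign vectors consistent with those answers. Put $\mu_k=2^{-n}|A_k|$, so that $\mu_0=1$. Define the martingales
$$
\bar\sigma_k=\mathbb E[\sigma\mid\mathcal F_k],\qquad \bar v_k=\mathbb E[v(\sigma)\mid\mathcal F_k],
$$
and set
$$
a_k=\mathbb E\|\bar\sigma_k-\bar\sigma_{k-1}\|^2,\qquad
b_k=\mathbb E\|\bar v_k-\bar v_{k-1}\|^2,\qquad
r_k=\mathbb E\|v(\sigma)-\bar v_{k-1}\|^2.
$$

*Step 1: the answers carry little information.* Given the questions, the possible sets $A_k$ partition the cube, and the mean of $1/\mu_k$ is the number of parts. By Jensen's inequality and the Sauer–Shelah lemma,
$$
e_k:=\mathbb E\log\frac1{\mu_k}\le\log\binom{k+d}{d}=\sum_{j\le k}\log\Big(1+\frac dj\Big).
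$$

*Step 2: little is learned about $\sigma$.* Jensen's inequality on $A_k$ gives
$$
e^{\|\bar\sigma_k\|^2}\le\frac1{|A_k|}\sum_{\tau\in A_k}e^{\langle\bar\sigma_k,\tau\rangle}
\le\frac1{\mu_k}\prod_i\cosh(\bar\sigma_{k,i})
\le\frac{e^{\|\bar\sigma_k\|^2/2}}{\mu_k}.
$$
Since $\bar\sigma_0=0$, it follows that $\sum_{j\le k}a_j=\mathbb E\|\bar\sigma_k\|^2\le2e_k$.

*Step 3: little remains unknown about $v(\sigma)$.* Before question $k$ is drawn, draw $\sigma'$ uniformly from $A_{k-1}$, independently of $\sigma$ given $\mathcal F_{k-1}$. The vectors $v(\sigma)$ and $v(\sigma')$ answer question $k$ differently exactly when $\sigma'\notin A_k$. By (C.2),
$$
r_k=\tfrac12\mathbb E\|v(\sigma)-v(\sigma')\|^2
\le2\,\mathbb P(\sigma'\notin A_k)
=2\,\mathbb E\Big[1-\frac{\mu_k}{\mu_{k-1}}\Big]
\le2\,\mathbb E\log\frac{\mu_{k-1}}{\mu_k}.
$$
Hence $\sum_{j\le k}r_j\le2e_k$. Orthogonality gives $r_k-r_{k+1}=b_k\ge0$. Since $e_k=O(\log k)$, we get $r_k\downarrow0$, and therefore $r_k=\sum_{j\ge k}b_j$.

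*Step 4: pairing the martingales.* As $r_k\to0$, we have
$$
\mathbb E\langle\sigma,v(\sigma)\rangle=\lim_k\mathbb E\langle\sigma,\bar v_k\rangle=\lim_k\mathbb E\langle\bar\sigma_k,\bar v_k\rangle.
$$
Increments at different times are orthogonal, so
$$
\mathbb E\langle\sigma,v(\sigma)\rangle
=\sum_k\mathbb E\langle\bar\sigma_k-\bar\sigma_{k-1},\bar v_k-\bar v_{k-1}\rangle
\le\frac12\sum_k\Big(\frac{a_k}{\sqrt k}+\sqrt k\,b_k\Big)
\le\sum_k\frac{a_k+r_k}{2\sqrt k}.
$$
The last inequality uses $\sqrt k\le\sum_{j\le k}j^{-1/2}$ and $r_j=\sum_{k\ge j}b_k$.

By Steps 1–3, for every $k$,
$$
\sum_{j\le k}\frac{a_j+r_j}{2}\le2\sum_{j\le k}\log\Big(1+\frac dj\Big).
$$
Multiply by $k^{-1/2}-(k+1)^{-1/2}$ and sum over $k$. This gives
$$
\sum_k\frac{a_k+r_k}{2\sqrt k}
\le2\sum_k\frac{\log(1+d/k)}{\sqrt k}
\le2\int_0^\infty\frac{\log(1+d/x)}{\sqrt x}\,dx
=4\pi\sqrt d.
$$
To evaluate the integral, substitute $x=d\,s^2$ and use the primitive $s\log(1+s^{-2})+2\arctan s$ of $\log(1+s^{-2})$. ∎

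**Proof of Theorem 4.3.**

*Symmetrization.* Let $\mathcal G$ be a class of functions of $Z=(X,Y)$ with $|g|\le G$ for all $g\in\mathcal G$ and $PG^2<\infty$. Introduce an independent copy $(Z_i')$ of the sample. Apply Jensen's inequality, swap $Z_i$ and $Z_i'$ at random, and use Lemma C.1 with $w_i=G(Z_i)$. For either fixed sign,
$$
\begin{aligned}
\mathbb E\sup_g\pm(P_n-P)g
&\le\frac1n\mathbb E\sup_g\sum_i\sigma_i\big(g(Z_i)-g(Z_i')\big)\\
&\le\frac2n\mathbb E\sup_g\sum_i\sigma_ig(Z_i)
\le26\sqrt{\frac{\mathrm{vc}(\mathcal G)\,PG^2}{n}},
\end{aligned}\tag{C.3}
$$
since $8\pi<26$ and $\mathbb E\|w\|\le\sqrt{nPG^2}$.

*Coverage.* Because $L\le U$,
$$
\mathbf 1\{L(x)\le y\le U(x)\}=\big(\mathbf 1\{y\le U(x)\}-\tfrac12\big)-\big(\mathbf 1\{y<L(x)\}-\tfrac12\big).
$$
Each term ranges over a class with envelope $1/2$ and dimension at most $d$. For the second term, the only nontrivial threshold question is whether $y<L(x)$, so this is the definition of $d$. For the first, a shattering involves finitely many points and functions. For those, $y\le U(x)$ is equivalent to $y-\delta<U(x)$ when $\delta>0$ is small enough.

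Applying (C.3) to both terms bounds the mean of each one-sided version of $D_2$ by $26\sqrt{d/n}$. McDiarmid's inequality with $c=1/n$, applied to each sign, proves (4.3).

*Width.* We may assume $K>0$, since otherwise $D_1=0$ almost surely. Expanding $Pe^{H^2/K^2}\le2$ shows that $PH^{2j}\le j!K^{2j}$ for every $j\ge1$. The centered functions $h-Ph$ lie in $\mathcal H_+$ and have envelope $H$. So, for either fixed sign, (C.3) shows that
$$
F=\sup_h\pm\sum_i\big(h(X_i)-Ph\big)\quad\text{satisfies}\quad\mathbb EF\le26K\sqrt{nd_+}.
$$

Replacing an observation $x$ by $x'$ changes $F$ by at most $H(x)+H(x')$. Conditionally on the past, each increment of the Doob martingale of $F$ therefore has the form $f(X)-Pf$, where $|f(x)-f(x')|\le H(x)+H(x')$. Let $X'$ be an independent copy of $X$. Jensen's inequality, symmetry and convexity of $\cosh$ give
$$
\mathbb Ee^{\lambda(f(X)-Pf)}
\le\mathbb E\cosh\big(\lambda(f(X)-f(X'))\big)
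\le P\cosh(2\lambda H)
\le\sum_{j\ge0}\frac{(2\lambda K)^{2j}j!}{(2j)!}
\le e^{2\lambda^2K^2},
$$
where the last step uses $(2j)!\ge2^j(j!)^2$. Iterating gives $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{2n\lambda^2K^2}$. Markov's inequality with $\lambda=u/(K\sqrt n)$ yields
$$
\mathbb P(F>\mathbb EF+4Ku\sqrt n)\le e^{-2u^2}.
$$
Adding the two signs proves (4.2).

*Part (a).* Put $s=\sqrt n\,\epsilon/K$. If $s\le52\sqrt{d_+}$, the claimed bound on $\phi_1$ exceeds $1$, because $52^2/4000<\log2$. Otherwise (4.2) with $u=s/8$ gives $\phi_1(\epsilon)\le2e^{-s^2/32}$, which suffices since $d_+\ge1$.

Next put $u=\max\{t\sqrt n-26\sqrt d,0\}$, so that $nt^2\le2u^2+1352d$. Then
$$
\phi_2(t)\le2e^{-2u^2}\le2e^{Cd}e^{-nt^2},
$$
by (4.3) if $u>0$ and trivially if $u=0$. When $2n\ge Cd$, we have $e^{Cd}\le(2en/(Cd))^{Cd}$, with the right side read as $1$ if $d=0$. The remaining bound $4^{n+1}e^{-nt^2}$ always holds: it exceeds $1$ for $t\le1$, and $D_2\le1$.

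*Part (b).* Take the stated $t$ and $\epsilon=K\sqrt{Cd_+\log(4/\eta)/n}$. Part (a) gives $\phi_1(\epsilon)\le\eta/2$ and $\phi_2(t)\le\eta/2$. Apply Theorem 4.2 with $\beta=\alpha/6$, which is allowed because $t\le\alpha/4$. ∎
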